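\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathbb P_c}
\newcommand{\F}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Hh}{\mathbb H}
\newcommand{\J}{\mathsf J}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\jb}{\langle j\rangle}
\newcommand{\ld}{\ell_\delta}

\title{Minimax Rates for Learning Controlled\\ Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the density flow of an $n$-dimensional controlled stochastic differential equation can be learned from $Q$ trajectories under each of $K$ random controls. The drift and the diffusion matrix are unknown functions of time, state, and control, with Sobolev regularity $s$. Under coverage conditions and for densely observed trajectories, the minimax $L^2$ error is $K^{-s/r}+(KQ)^{-\gamma}$, up to a logarithmic factor in the first term, where
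\[
\gamma=\frac{2s+1}{4s+2+n+2r}\quad(n\le2),\qquad
\gamma=\frac{s+1}{2s+1+n+r}\quad(n\ge3).
\]
Here $r$ is the dimension of either the control parameter or the control \emph{values}, so the control family may be infinite-dimensional. Unlike the guarantees of Brogat-Motte, Bonalli, and Rudi, the bound does not presuppose accurate density estimates, and it holds for $Q=1$. We also prove bounds that are uniform over controls. Finally, for the estimator of these authors and under their Sobolev assumptions, we raise the exponent of $1/K$ from $\nu/(m\vee(n+1))$ to $(2\nu+2)/m$.
\end{abstract}

\section{Introduction}

A model of a controlled system is useful when it predicts the response to inputs that have not been tried. If the model is fitted to noisy trajectories, two resources limit its accuracy: the number of distinct inputs and the number of repetitions of each. Planning an experiment requires knowing how much of each is needed.

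We address this question for the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX(t)=b(t,X(t),u(t))\,dt+a(t,X(t),u(t))^{1/2}\,dW(t),\qquad X(0)\sim p_0,
\end{equation}
in $\R^n$, over a horizon $[0,T]$. We adopt the observation model and the loss of \citet{BBR}. A learner receives $K$ independent controls and, for each, $Q$ trajectories recorded on a grid with $M$ steps. It returns coefficients $(\hat b,\hat a)$, which are judged by the densities they generate under a fresh control.

\citet{BBR} estimate one density flow per control and fit the coefficients to the Fokker--Planck equation. They prove a baseline rate $K^{-1/2}$. In a Sobolev setting with regularity parameter $\nu$ and $m$ control parameters, they refine it to nearly $K^{-\nu/(m\vee(n+1))}$. These results assume that the error of every estimated flow is at most the square of the target accuracy. The dependence on $Q$ and $M$, infinite-dimensional control families, and optimality are left open.

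\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:main}) is an end-to-end bound in $K$, $Q$, and $M$ for a new least-squares estimator. Theorem~\ref{thm:lower} shows that, for large $M$, its dependence on $KQ$ is optimal up to a constant and its dependence on $K$ is optimal up to a logarithmic factor. The exponent $\gamma$ exceeds the usual exponent $s/(2s+1+n+r)$ for regression on time, state, and control, and it changes form between state dimensions two and three. Theorem~\ref{thm:unif} gives a bound that is uniform over controls and can cover controls outside the support of the sampling distribution.

These theorems require coverage of the control and state domains. Two further results strengthen the guarantees of \citet{BBR} when this is unavailable. Proposition~\ref{prop:free} is an end-to-end version of their baseline rate for an arbitrary control distribution. Theorem~\ref{thm:fp} keeps their estimator and their Sobolev assumptions. It more than doubles their exponent in $K$, and its bound is linear in the first-stage error.

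\subsection{Related Work}

\paragraph{Uncontrolled SDE estimation.}
Least squares on increments and squared increments is a classical method \citep{CGR}, which \citet{CG} developed for drift estimation from independent paths. Coefficient estimation in several dimensions is studied, among others, by \citet{HR} and \citet{Huang}. For particle systems, \citet{DH} estimate the marginal density and the drift pointwise, and \citet{MO} estimate the velocity field. The closest analogue of our exponent is due to \citet{DR}: for ergodic diffusions, the invariant density can be estimated faster than the drift, and the rate changes form at dimension three. In our problem the coefficients also vary with time and control, which produces the parabolic exponent for $n\le2$.

\paragraph{Controlled SDE estimation.}
The method of \citet{BBR} builds on the uncontrolled estimator of \citet{BR}. \citet{Nuske} treat control-affine dynamics. \citet{safe} study safe active exploration, with regularity imposed on the densities. We know of no earlier minimax result for density flows over a nonparametric class of controlled coefficients.

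\paragraph{Random sampling and weak norms.}
Rates of the form $K^{-s/r}$ are familiar from noiseless regression \citep{Bauer,KS}. Our comparison of empirical and population norms follows \citet{CDV} and \citet{CDL}. \citet{NVW} exploit stability of PDE solutions in negative Sobolev norms of the coefficients, and our bias estimate adapts the Aubin--Nitsche duality argument from finite element theory. The ingredients specific to this paper are an approximation space matched to a parabolic weak norm and a sharp variance bound in that norm, valid along irregular controls.

\subsection{Paper Organization}
Section~\ref{sec:setting} describes the data and the loss. The estimator is built in Section~\ref{sec:method}, and its guarantees are stated in Section~\ref{sec:rates}. All proofs are in Appendix~\ref{app}.

\section{Problem Setting}\label{sec:setting}

\paragraph{Controls.}
A control is a measurable path $u:[0,T]\to\overline V$, where $V\subset\R^d$ is a bounded Lipschitz domain. Controls are drawn from an unknown law $\Pc$. We attach to $u$ a coordinate $z(t)\in\overline Z\subset\R^r$, and to a function $g(t,x,v)$ a function $g^\sharp(t,x,z)$, in one of two ways.
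\begin{itemize}
\item[(P)] \emph{Parametrized controls.} Here $u=u_\theta$, with $\theta$ observed and lying in a bounded Lipschitz domain $\Theta\subset\R^m$. We set $z(t)=\theta$, $Z=\Theta$, $r=m$, and $g^\sharp(t,x,\theta)=g(t,x,u_\theta(t))$.
\item[(N)] \emph{Nonparametric controls.} We set $z(t)=u(t)$, $Z=V$, $r=d$, and $g^\sharp=g$.
\end{itemize}
In both cases $g(t,x,u(t))=g^\sharp(t,x,z(t))$. For a function $g$ of $(t,x,z)$ we write $g_u(t,x)=g(t,x,z(t))$.

\paragraph{Dataset.}
Let $h=T/M$ and $t_\ell=\ell h$ for $0\le\ell\le M$. We observe independent controls $u_1,\dots,u_K\sim\Pc$, with coordinates $z_k$, together with the values $X_{k,q}(t_\ell)$ for $k\le K$ and $q\le Q$. Given the controls, the $X_{k,q}$ are independent solutions of \eqref{eq:sde} with $u=u_k$.

\paragraph{Learning problem.}
Let $p_{b',a'}(u,t,\cdot)$ be the density at time $t$ of the solution with coefficients $(b',a')$, control $u$, and initial density $p_0$. Put $p=p_{b,a}$. The loss is
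\[
\|p_{\hat b,\hat a}-p\|_{L^2(\Pc)L^2}
=\Big(\E_{u\sim\Pc}\|p_{\hat b,\hat a}(u)-p(u)\|^2_{L^2([0,T]\times\R^n)}\Big)^{1/2}.
\]
The norm $L^\infty(\Pc)L^2$ has an essential supremum in place of the expectation.

\section{Proposed Method}\label{sec:method}

We first identify a weak norm of the drift error that controls the loss. We then design the estimator around this norm.

\subsection{Assumptions and Weak Stability Inequality}

The coefficients are localized on a compact set $D_0\subset\R^n$ with nonempty interior. After a translation and a dilation, $D_0\subset D=(0,\pi)^n$. Fix $\chi\in C_c^\infty(D)$ equal to $1$ on $D_0$. Let $\Omega=(0,T)\times D\times Z$, and fix $\kappa,R>0$ and an integer
\[
s>2+\tfrac12(1+n+r).
\]
Let $\F_b$ be the set of Borel drifts $b$ that vanish for $x\notin D_0$ and for which $b^\sharp$ is continuous with $\|b^\sharp\|_{H^s(\Omega)}\le R$. Let $\F_a$ be the set of symmetric matrix fields $a\succeq\kappa I_n$ for which $a-\kappa I_n$ has the same properties.

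\begin{assumption}[Coefficients]\label{as:coef}
$(b,a)\in\F=\F_b\times\F_a$.
\end{assumption}

\begin{assumption}[Control oscillation]\label{as:osc}
Almost surely, $\sum_{\ell<M}\operatorname{osc}_\ell(z)^2\le R$, where $\operatorname{osc}_\ell(z)$ is the diameter of $z([t_\ell,t_{\ell+1}))$.
\end{assumption}

\begin{assumption}[Control coverage]\label{as:cov}
For some $c_0\in(0,1]$ and almost every $t$, the variable $z(t)$ has a density on $Z$ with values in $[c_0,1/c_0]$.
\end{assumption}

\begin{assumption}[State coverage]\label{as:init}
$p_0\in C_b^{2,\vartheta}(\R^n)$ for some $\vartheta\in(0,1/2)$, and $p_0>0$ on a closed ball containing $D$.
\end{assumption}

The Sobolev setting of \citet{BBR} is an instance of (P) with $\Pc$ uniform on $\Theta$ and an integer $\nu>(m\vee(n+1))/2$. Their composition lemma shows that $b^\sharp$ and $a^\sharp$ belong to $H^{2\nu+2}$. Assumptions~\ref{as:coef}--\ref{as:cov} therefore hold there with $s=2\nu+2>r+1$. Assumption~\ref{as:init} is additional. It holds for every Gaussian density.

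In case (N), Assumption~\ref{as:osc} admits controls with a uniform bound on their total variation or their $\frac12$-H\"older constant. Step controls with boundedly many switches, and uniform levels independent of the switching times, satisfy Assumptions~\ref{as:osc} and~\ref{as:cov}. For an infinite-dimensional example with $V=(0,1)$, take $u(t)=\operatorname{dist}(U+w(t),2\mathbb Z)$, where $U$ is uniform on $(0,2)$ and $w$ is any independent random $1$-Lipschitz path.

\paragraph{A parabolic weak norm.}
Let $(\varphi_j)_{j\in\mathbb N_0^n}$ and $(\mathsf c_\omega)_{\omega\in\mathbb N_0}$ be the orthonormal cosine bases of $L^2(D)$ and $L^2(0,T)$. Write $\jb=(1+|j|^2)^{1/2}$. For $g\in L^2((0,T)\times D)$ define
\[
\|g\|_-^2=\sum_{\omega,j}\frac{|\langle g,\mathsf c_\omega\varphi_j\rangle|^2}{\omega+\jb^2}.
\]
We denote the Fokker--Planck operator by $\Lc^{b,a,u}\rho=\frac12\sum_{i,j}\partial_{ij}(a_{ij}\rho)-\operatorname{div}(b\rho)$, with coefficients evaluated along $u$.

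\begin{lemma}[Weak stability inequality]\label{lem:stab}
Let $(b,a)\in\F$, $a'\in\F_a$, and $p_0\in L^2(\R^n)$. Let $b'$ be Borel, uniformly Lipschitz in $x$, and bounded by $R'$. For every control $u$,
\begin{equation}\label{eq:stab1}
\|p_{b',a'}(u)-p(u)\|_{L^2}\le C\,\|(\Lc^{b,a,u}-\Lc^{b',a',u})p(u)\|_{L^2(0,T;H^{-2}(\R^n))}.
\end{equation}
If Assumption~\ref{as:init} holds and $(b'-b)^\sharp=\chi g$, then
\begin{equation}\label{eq:stab2}
\|p_{b',a'}(u)-p(u)\|_{L^2}\le C\big(\|g_u\|_-+\|(a'-a)^\sharp_u\|_{L^2}\big).
\end{equation}
The constant is uniform in $u$, $(b,a)$, and $a'$, and depends on $b'$ only through $R'$.
\end{lemma}

Drift errors that oscillate in space or time thus have little effect on the densities. The diffusion error is not damped in this way, but squared increments estimate $a$ very accurately.

\subsection{Proposed Estimator}\label{sec:est}

\paragraph{Approximation space.}
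Let $(e_i)$ and $(\psi_l)$ be orthonormal bases of $L^2(0,T)$ and $L^2(Z)$ that are also orthogonal in $H^s$. They are the Mercer eigenfunctions of the Sobolev kernels. Define the frequencies $\alpha_i=\|e_i\|_{H^s}^{1/s}\ge1$ and $\beta_l=\|\psi_l\|_{H^s}^{1/s}\ge1$. For $\iota=(i,j,l)$ set
\[
\Psi_\iota(t,x,z)=e_i(t)\varphi_j(x)\psi_l(z),\qquad w_\iota=\max\{\alpha_i,\jb,\beta_l\}.
\]
Given a target accuracy $\eps\in(0,1]$, we use the space
\[
S=\operatorname{span}\{\Psi_\iota:\iota\in\Lambda\},\qquad \Lambda=\{\iota:\jb\,w_\iota^s\le1/\eps\}.
\]
The factor $\jb$ gives a finer resolution in time and control to the low spatial frequencies, which matter most in \eqref{eq:stab2}.

\paragraph{Responses.}
For $t\in[t_\ell,t_{\ell+1})$ put $\underline t=t_\ell$ and
\[
Y^b_{k,q}(t)=h^{-1}\big(X_{k,q}(t_{\ell+1})-X_{k,q}(t_\ell)\big),\qquad Y^a_{k,q}(t)=h\,Y^b_{k,q}(t)Y^b_{k,q}(t)^\top .
\]
For processes indexed by $(k,q)$ define
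\[
\langle F,F'\rangle_\emp=\frac1{KQ}\sum_{k,q}\int_0^T\mathbf 1_D(X_{k,q}(\underline t))\,F_{k,q}(t)\cdot F'_{k,q}(t)\,dt .
\]
A function $g$ on $\Omega$ is identified with the process $g(t,X_{k,q}(\underline t),z_k(t))$.

\paragraph{Controlled SDE estimator.}
\begin{enumerate}
\item Let $\hat a$ minimize $\|Y^a-a'^\sharp\|_\emp^2$ over $a'\in\F_a$.
\item Let $\tilde b$ minimize $\|Y^b-g\|_\emp^2$ over $g\in S^n$.
\item In case (N), set $\hat b=\chi\tilde b$. In case (P), let $\hat b$ minimize $\int_\Theta\|(b'^\sharp-\tilde b)(\cdot,\cdot,\theta)\|_-^2\,d\theta$ over $b'\in\F_b$.
\end{enumerate}
All three problems are convex, and none involves $p_0$ or $\Pc$. In Steps 1 and 3 we only require the objective to be within $\eps^2$ of its infimum. A measurable choice can therefore be made from a fixed countable dense subset.

\section{Learning Guarantees}\label{sec:rates}

Throughout, $\delta\in(0,1/2]$ and $\ld=\log(2/\delta)$. Constants may depend on the fixed quantities of Section~\ref{sec:method} and on $p_0$, but not on $K,Q,M,\delta$, or $\eps$. Define
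\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\frac{2s+1}{4s+2+n+2r},\ \frac{s+1}{2s+1+n+r}\Big\}.
\end{equation}
The first fraction is the smaller one exactly when $(n-2)s<r+1$. For $s>r+1$, this means $n\le2$.

\subsection{$L^2$ Learning Rates}

\begin{theorem}[End-to-end $L^2$ rates]\label{thm:main}
Let Assumptions~\ref{as:coef}--\ref{as:init} hold, with $s>r+1$. There are constants $c_1,c_2\ge1$, uniform over $(b,a)\in\F$ and over $\Pc$, such that if
\begin{equation}\label{eq:eps}
c_2\left[\Big(\frac{\log(2K/\delta)}{K}\Big)^{s/r}+\Big(\frac{\ld}{KQ}\Big)^{\gamma}+\Big(\frac{\ld}{M}\Big)^{1/2}\right]\le\eps\le1,
\end{equation}
then, with probability at least $1-\delta$, the estimator of Section~\ref{sec:est} satisfies
\[
\|p_{\hat b,\hat a}-p\|_{L^2(\Pc)L^2}\le c_1\eps .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Each control is observed over the whole horizon and, through its trajectories, over all of $D$. Hence $K$ only has to resolve the $r$ control coordinates. The drift error splits into a bias, a martingale term, and a remainder. Duality shows that weighting by the unknown density does not spoil the gain of one derivative in the bias. The variance of the martingale term is a trace in the norm $\|\cdot\|_-$, and evaluating this trace gives $\gamma$.
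\end{proof}

\begin{remark}[Dimension of the control family]
In case (N), the bound involves only the dimension $d$ of the control values, however many parameters describe the controls. When the assumptions hold for both descriptions, one may use the one with the better rate.
\end{remark}

\subsection{$L^\infty$ Learning Rates}

\begin{theorem}[Uniform-in-control rates]\label{thm:unif}
Assume the conditions of Theorem~\ref{thm:main}. In case {\rm(N)} with $n\le2$, assume also that $\eps\ge(\ld/KQ)^{s/(2s+1+r)}$. With probability at least $1-\delta$,
\[
\sup_u\|p_{\hat b,\hat a}(u)-p(u)\|_{L^2([0,T]\times\R^n)}\le C\eps^{1-r/(2s)}.
\]
The supremum is over $\{u_\theta:\theta\in\Theta\}$ in case {\rm(P)}, and over all measurable $u:[0,T]\to\overline V$ in case {\rm(N)}.
\end{theorem}

For large $Q$ and $M$, this gives the rate $(\log(2K/\delta)/K)^{s/r-1/2}$.

\subsection{Minimax Lower Bounds}

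Constant controls belong to both cases (P) and (N), and they are already the hardest ones.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Theta=V$ and $u_\theta\equiv\theta$, and let Assumptions~\ref{as:cov} and~\ref{as:init} hold. There is $c>0$ such that, for all $K,Q\ge1$ and every estimator $\hat p$ of the density flow,
\begin{align}
\sup_{(b,a)\in\F}\mathbb P\Big(\|\hat p-p\|_{L^2(\Pc)L^2}\ge c\big(K^{-s/r}+(KQ)^{-\gamma}\big)\Big)&\ge c,\label{eq:low1}\\
\sup_{(b,a)\in\F}\mathbb P\Big(\|\hat p-p\|_{L^\infty(\Pc)L^2}\ge cK^{-s/r+1/2}\Big)&\ge c.\label{eq:low2}
\end{align}
This remains true if the trajectories are observed continuously and $p_0$, $\Pc$, and $a=\kappa I_n$ are known.
\end{theorem}

\begin{remark}[Sample complexity]
To reach a small $L^2$ error $\eta$ with high probability, it is necessary that $K\gtrsim\eta^{-r/s}$ and $KQ\gtrsim\eta^{-1/\gamma}$. When $M\gtrsim\eta^{-2}$, these conditions are also sufficient, up to a factor $\log(1/\eta)$ in the first. The optimal total number of trajectories can thus be spread over few controls or over many, down to one trajectory per control. By \eqref{eq:low2}, the loss of $1/2$ in the uniform exponent, which also appears in \citet{BBR}, is unavoidable over $\F$.
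\end{remark}

\subsection{Rates Without Coverage}

For the next result, replace Steps 2 and 3 by the minimization of $\|Y^b-b'^\sharp\|_\emp$ over a smallest $\eps$-net of $\F_b$ for the distance $\|b'^\sharp-b''^\sharp\|_\infty$.

\begin{proposition}[Arbitrary control distributions]\label{prop:free}
Let Assumptions~\ref{as:coef} and~\ref{as:osc} hold, and let $p_0$ be bounded. If
\[
\Big(\frac{\log(2K/\delta)}K\Big)^{1/2}+(KQ)^{-\frac{s}{2s+1+n+r}}+\Big(\frac\ld M\Big)^{1/2}\le\eps\le1,
\]
then $\|p_{\hat b,\hat a}-p\|_{L^2(\Pc)L^2}\le C\eps$ with probability at least $1-\delta$, where $C$ does not depend on $\Pc$. No estimator has a rate faster than $K^{-1/2}$ uniformly over all distributions of constant controls.
\end{proposition}

The baseline rate of \citet{BBR} is therefore reached once $M\ge K$ and $Q\ge K^{(1+n+r)/(2s)}$, an exponent below one. Their theorem asks for a first-stage error of order $1/K$, up to logarithms. Even at the parametric speed $Q^{-1/2}$, this would take about $K^2$ trajectories per control.

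\subsection{Application to Fokker--Planck Matching}

We now return to the estimator of \citet{BBR}, which uses only the time marginals. We need the following consequences of their Sobolev assumptions.
\begin{itemize}
\item Case (P) holds, $\Pc$ is uniform, and $p_0\in L^2$. Moreover $s=2\nu+2$ for an integer $\nu>(m\vee(n+1))/2$.
\item $p\in H^s((0,T)\times D'\times\Theta)$ for a Lipschitz domain $D'$ with $D_0\subset D'\subset D$.
\item The hypothesis space $\mathcal G$ contains $(b,a)$, and each $(b',a')\in\mathcal G$ belongs to the class $\F$ of radius $C\|(b',a')\|_{\mathcal G}$.
\end{itemize}
Given first-stage estimates $\hat p_k$ of $p_k=p(u_k)$, and independent uniform points $y_1,\dots,y_N$ in $(0,T)\times D'$, their estimator is
\begin{equation}\label{eq:fpest}
(\hat b,\hat a)\in\operatorname*{arg\,min}_{(b',a')\in\mathcal G}\ \frac1{KN}\sum_{k,i}\big(\partial_t\hat p_k-\Lc^{b',a',u_k}\hat p_k\big)^2(y_i)+\lambda\|(b',a')\|^2_{\mathcal G}.
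\end{equation}
We measure the first-stage error at the collocation points:
\[
\eps_1^2=\frac1{KN}\sum_{k,i}\Big(|\partial_t(\hat p_k-p_k)|^2+\sum_{|\mu|\le2}|\partial_x^\mu(\hat p_k-p_k)|^2\Big)(y_i).
\]
Its mean over the $y_i$ is at most a constant times the square of their first-stage error.

\begin{theorem}[Faster rates for Fokker--Planck matching]\label{thm:fp}
In this setting, with probability at least $1-\delta$, the following holds for every positive $\lambda\ge\eps_1^2$. If
\[
\eta=\sqrt\lambda+\Big(\frac{\log(2K/\delta)}K\Big)^{\frac{2\nu+2}m}+\Big(\frac{\log(2N/\delta)}N\Big)^{\frac\nu{n+1}},
\]
then the estimator \eqref{eq:fpest} satisfies
\[
\|p_{\hat b,\hat a}-p\|_{L^2(\Pc)L^2}\le C\eta,\qquad \|p_{\hat b,\hat a}-p\|_{L^\infty(\Pc)L^2}\le C\eta^{1-m/(2s)}.
\]
Here $C$ may depend on $\|p\|_{H^s}$ and $\|(b,a)\|_{\mathcal G}$, but not on $N$ or $\lambda$.
\end{theorem}

The number $N$ is a computational choice and costs no data. For large $N$ and an accurate first stage, the exponent of $1/K$ is $(2\nu+2)/m$ on average over controls and $(2\nu+2)/m-1/2$ uniformly. The corresponding exponents of \citet{BBR} approach $\nu/(m\vee(n+1))$ and $\nu/(m\vee(n+1))-1/2$. For example, with $m=1$, $n=3$, and $\nu=3$, the $L^2$ exponent rises from $3/4$ to $8$.

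\section{Conclusion}

Learning a controlled density flow has two separate costs. Distinct controls are needed to solve a noiseless approximation problem in the control coordinate. Trajectories are needed to average out the Brownian noise, and for this purpose only their total number matters. We determined both costs, the first up to a logarithmic factor.

Some questions remain open. The term $M^{-1/2}$ comes from a first-order discretization, and we do not claim that it is optimal. The uniform bound is shown to be sharp only in its dependence on $K$. The lower bounds concern the worst control family, and particular families may be easier. Finally, the estimator uses $s$ and $R$, and we have not studied adaptation or numerical performance.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and Organization of the Proofs}

We write $x\lesssim y$ for $x\le Cy$. An unlabelled norm of a function is the $L^2$ norm on its domain. Vector and matrix fields are treated entry by entry. Each proof uses a bounded number of events of probability at least $1-\delta$. Dividing $\delta$ by this number changes only the constants.

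Section~\ref{app:pde} contains the parabolic estimates. Sections~\ref{app:conc} and~\ref{app:pre} collect the probabilistic tools. The remaining sections prove the results of Section~\ref{sec:rates} in order.

\subsection{Density Bounds and Proof of Lemma~\ref{lem:stab}}\label{app:pde}

By Sobolev extension and embedding, $b^\sharp$ and $a^\sharp$ are bounded in $C^{2,\vartheta}$ for every $\vartheta<1/2$, uniformly over $\F$. In particular, all the SDEs considered have unique strong solutions. Let $W^{1,2}_\varrho$ be the space of functions on $(0,T)\times\R^n$ with $f,\partial_tf,\nabla f,\nabla^2f\in L^\varrho$. We use two classical results on uniformly parabolic equations whose coefficients are bounded and measurable in time.
\begin{itemize}
\item[(F1)] Let $\mathcal A=\frac12a:\nabla^2+b\cdot\nabla$, with $a$ uniformly Lipschitz in $x$. For $\phi\in C_c^\infty$ and $1<\varrho<\infty$, the problem $\partial_tf+\mathcal Af=-\phi$, $f(T)=0$, has a unique solution in $W^{1,2}_\varrho$, and $\|f\|_{W^{1,2}_\varrho}\lesssim\|\phi\|_{L^\varrho}$. The constant depends on $b$ only through its bound \citep{Kry07}. The method of continuity, run in the intersection of the two spaces, gives the same solution for $\varrho=2$ and $\varrho=n+3$. It\^o's formula applies to such an $f$ along any uniformly elliptic SDE with bounded coefficients \citep[Section~2.10]{Kry80}.
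\item[(F2)] If all coefficients of a nondivergence equation are bounded in $C^\vartheta(\R^n)$, uniformly in time, then the Cauchy problem with datum $p_0\in C_b^{2,\vartheta}$ has a solution $\bar p$ that is Lipschitz in time and satisfies $\sup_t\|\bar p(t)\|_{C^{2,\vartheta}}\lesssim\|p_0\|_{C^{2,\vartheta}}$. The maximum principle holds for such solutions \citep{KP}.
\end{itemize}

\begin{lemma}[Density bounds]\label{lem:dens}
The following bounds are uniform over $\F$ and over all controls. If $p_0$ is bounded, then $p\lesssim1$. Under Assumption~\ref{as:init}, also $|\nabla p|+|\partial_tp|\lesssim1$, and $p\ge p_-$ on $[0,T]\times D$ for a constant $p_-\in(0,1]$.
\end{lemma}

\begin{proof}
Fix $u$, and suppose first that $p_0\in C_b^{2,\vartheta}$. In nondivergence form, $\Lc=\Lc^{b,a,u}$ has coefficients bounded in $C^\vartheta$. Let $\bar p$ be the solution of $\partial_t\bar p=\Lc\bar p$, $\bar p(0)=p_0$, given by (F2). It satisfies the derivative bounds, and $0\le\bar p\le e^{Ct}\|p_0\|_\infty$.

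Testing the equation against $\exp(-\mu\sqrt{1+|x|^2})$, applying Gronwall's lemma, and letting $\mu\downarrow0$ gives $\|\bar p(t)\|_{L^1}\lesssim1$. Thus $\bar p\in L^2$. By density, the equation may be tested against the function $f$ of (F1), which gives $\iint\bar p\phi=\int p_0f(0)$. By It\^o's formula, the right side equals $\E\int_0^T\phi(t,X(t))\,dt$. Hence $\bar p(t)$ is the density of $X(t)$ for almost every $t$, and for every $t$ by continuity. If $p_0$ is only bounded, mollify it and pass to the weak limit in the upper bound.

For the lower bound, choose a ball $B(x_0,\rho)\supset\overline D$ on which $p_0\ge c>0$. Put $v=1-|x-x_0|^2/\rho^2$. On this ball $|\nabla v|^2=4(1-v)/\rho^2$, so
\[
\Lc(v^2)+\mu v^2\ge4\kappa\rho^{-2}(1-v)-Cv+(\mu-C)v^2\ge0
\]
for a large constant $\mu$. Therefore $ce^{-\mu t}v^2$ is a subsolution that lies below $p$ on the parabolic boundary. Comparison gives $p\ge ce^{-\mu T}v^2$ on the ball.
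\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $X,X'$ be the two processes and $\mathcal A,\mathcal A'$ their generators. Given $\phi\in C_c^\infty$, let $f$ solve (F1) for $\mathcal A'$. It\^o's formula gives
\[
\E\!\int_0^T\!\phi(t,X')\,dt=\int p_0f(0),\qquad
\E\!\int_0^T\!\phi(t,X)\,dt=\int p_0f(0)+\E\!\int_0^T\!(\mathcal A-\mathcal A')f(t,X)\,dt .
\]
Since $\|f(0)\|\lesssim\|\phi\|$, the first identity shows that $p_{b',a'}(u)\in L^2$. The same holds for $p(u)$. Subtracting the two identities yields
\begin{equation}\label{eq:dual}
\langle p(u)-p_{b',a'}(u),\phi\rangle=\iint p(u)\Big((b-b')^\sharp_u\cdot\nabla f+\tfrac12(a-a')^\sharp_u:\nabla^2f\Big).
\end{equation}
The right side is the pairing of $(\Lc^{b,a,u}-\Lc^{b',a',u})p(u)$ with $f$. This proves \eqref{eq:stab1}.

We turn to \eqref{eq:stab2}. As $p$ is bounded, the diffusion term in \eqref{eq:dual} is at most $C\|(a-a')_u^\sharp\|\|\phi\|$. For the drift term, let $F=\chi\,p(u)\,\partial_{x_i}f$ and $F_{\omega j}=\langle F,\mathsf c_\omega\varphi_j\rangle$. By Cauchy--Schwarz, it suffices to show that
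\begin{equation}\label{eq:plus}
\sum_{\omega,j}(\omega+\jb^2)F_{\omega j}^2\lesssim\|f\|^2_{W^{1,2}_2}.
\end{equation}
By density we may take $f$ smooth. Lemma~\ref{lem:dens} gives
\[
\sum_{\omega,j}\jb^2F_{\omega j}^2=\|F\|^2_{L^2(0,T;H^1(D))}\lesssim\|f\|^2_{W^{1,2}_2}.
\]
For $v\in H^1(D)$, an integration by parts has no boundary term because of $\chi$, and gives
\[
\int_Dv\,\partial_tF=\int_Dv\chi\,\partial_tp\,\partial_{x_i}f-\int_D\partial_{x_i}(v\chi p)\,\partial_tf .
\]
Consequently
\[
\sum_{\omega,j}\omega^2\jb^{-2}F_{\omega j}^2\lesssim\|\partial_tF\|^2_{L^2(0,T;H^1(D)')}\lesssim\|f\|^2_{W^{1,2}_2}.
\]
Now \eqref{eq:plus} follows from $2\omega\le\jb^2+\omega^2\jb^{-2}$.
\end{proof}

\subsection{Concentration Inequalities}\label{app:conc}

\begin{lemma}[Operator Bernstein inequality]\label{lem:bern}
Let $G_1,\dots,G_P$ be independent positive trace-class operators on a separable Hilbert space, with $\|G_i\|\le U$. Suppose that $\bar G=P^{-1}\sum_i\E G_i$ satisfies $\|\bar G\|\le C_1$ and $\operatorname{Tr}\bar G\le\tau$, where $\tau\ge1$. There is $C$, depending only on $C_1$, such that if $\eta\in(0,1]$ and $P\ge CU\eta^{-2}\log(2\tau/\delta)$, then $\|P^{-1}\sum_iG_i-\bar G\|\le\eta$ with probability at least $1-\delta$.
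\end{lemma}

This follows from \citet[Theorem~3.1, display~(3.9), and Section~3.2]{Minsker}, applied to $G_i-\E G_i$ with the variance bound $\sum_i\E G_i^2\preceq PU\bar G$.

\begin{lemma}[Martingale tail]\label{lem:mart}
Let $\mathsf M$ be a continuous $\ell^2$-valued martingale starting at $0$, and let $\mathsf V_t$ be the sum of the brackets of its coordinates. Then
\[
\mathbb P\Big(\sup_{t\le T}|\mathsf M_t|>x,\ \mathsf V_T\le v\Big)\le2e^{-x^2/(2v)}.
\]
\end{lemma}

\begin{proof}
We use the hyperbolic cosine argument of \citet{Pinelis}. In finite dimension, the Hessian of $y\mapsto\cosh(\mu|y|)$ is at most $\mu^2\cosh(\mu|y|)I$. So $e^{-\mu^2\mathsf V_t/2}\cosh(\mu|\mathsf M_t|)$ is a positive supermartingale. Apply the maximal inequality with $\mu=x/v$, and let the dimension tend to infinity.
\end{proof}

Let $O\subset\R^{r'}$ be a bounded Lipschitz domain and $s'>r'/2$ an integer. The Gagliardo--Nirenberg inequality can be written as
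\begin{equation}\label{eq:gn}
\sup_O|g|^2\lesssim\eta^{-r'/s'}\big(\|g\|^2+\eta^2\|g\|^2_{H^{s'}(O)}\big),\qquad\eta>0.
\end{equation}
Summing over coordinates extends it to functions with values in a separable Hilbert space.

\begin{lemma}[Sampling inequality]\label{lem:samp}
Let $y_1,\dots,y_P$ be independent and uniform on $O$. With probability at least $1-\delta$, all scalar or Hilbert-valued $g\in H^{s'}(O)$ satisfy
\[
\|g\|^2\lesssim\frac1P\sum_i|g(y_i)|^2+\Big(\frac{\log(2P/\delta)}P\Big)^{2s'/r'}\|g\|^2_{H^{s'}}.
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar $g$. Let $\eta=C'(\log(2P/\delta)/P)^{s'/r'}$. If $\eta>1$, the claim is trivial. Otherwise, give $H^{s'}$ the squared norm $\|g\|^2+\eta^2\|g\|^2_{H^{s'}}$. By \eqref{eq:gn}, the rank-one forms $g\mapsto g(y_i)^2$ have norm and trace at most $C\eta^{-r'/s'}$. Their mean is $\|g\|^2/|O|$. For $C'$ large, Lemma~\ref{lem:bern} bounds the deviation of their average by $1/(2|O|)$, which gives the claim.
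\end{proof}

\subsection{Preliminary Results}\label{app:pre}

\paragraph{Spectral estimates.}
Write $g=\sum_\iota g_\iota\Psi_\iota$, and set
\[
\|g\|_\Hh^2=\sum_\iota w_\iota^{2s}g_\iota^2,\qquad\|g\|_\eps^2=\|g\|^2+\eps^2\|g\|_\Hh^2,\qquad \J g=\sum_\iota\jb^{-1}g_\iota\Psi_\iota .
\]
Let $\Hh$ be the space on which these norms are finite. If $g\in H^s(\Omega)$ vanishes for $x\notin D_0$, then $\|g\|_\Hh\lesssim\|g\|_{H^s}$. Indeed, $w_\iota^{2s}\le\alpha_i^{2s}+\jb^{2s}+\beta_l^{2s}$, and each of the three resulting sums is bounded by a Sobolev norm in one group of variables. In the variable $x$, this uses the even periodic extension.

Applying \eqref{eq:gn} with $\eta=L^{-s}$ on the span of $\{\psi_l:\beta_l\le L\}$ gives $\sum_{\beta_l\le L}\psi_l^2\lesssim L^r$ pointwise. After integration, $\#\{l:\beta_l\le L\}\lesssim L^r$. The same bounds hold for $(e_i)$ with exponent $1$ and for $(\varphi_j)$ with exponent $n$. Since $2s>1+n+r$, summation over dyadic shells gives the pointwise bounds
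\begin{equation}\label{eq:spec}
\sum_\iota w_\iota^{-2s}\Psi_\iota^2\lesssim1,\qquad\sum_\iota\frac{\Psi_\iota^2}{1+\eps^2w_\iota^{2s}}\lesssim\eps^{-(1+n+r)/s}.
\end{equation}
In particular, $\|g\|_\infty\lesssim\|g\|_\Hh$ and $\|g\|_\infty^2\lesssim\eps^{-(1+n+r)/s}\|g\|_\eps^2$.

Set
\[
A=\eps^{-1/(s+1)},\qquad L_j=(\eps\jb)^{-1/s}.
\]
Then $\eps A=A^{-s}$, and $\iota\in\Lambda$ if and only if $\jb\le A$ and $\alpha_i,\beta_l\le L_j$. The space $S$ is invariant under $\J$ and $\Delta_x$, and $\|g\|_\eps^2\le2\|g\|^2$ on $S$. If $s>r+1$, then $(1+r)/s<n$, and so
\begin{equation}\label{eq:dim}
|\Lambda|+\sup_\Omega\sum_{\iota\in\Lambda}\Psi_\iota^2\lesssim\sum_{\jb\le A}L_j^{1+r}\lesssim A^{1+n+r}.
\end{equation}

\begin{lemma}[Regression structure]\label{lem:reg}
Under Assumptions~\ref{as:coef} and~\ref{as:osc}, one can write $Y^b=b^\sharp+\eta^b+\xi^b$ with the following properties.
\begin{itemize}
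\item[(a)] Condition on the controls, and let $\xi$ be a coordinate of $\xi^b$. For fixed $g\in\Hh$, the variable $\langle\xi,g\rangle_\emp$ is the terminal value of a continuous martingale, linear in $g$, with bracket at most $C\|g\|^2_\emp/(KQ)$.
\item[(b)] With probability at least $1-\delta$,
\[
\|\eta^b\|_\emp^2\lesssim\ld h,\qquad\|(\hat a-a)^\sharp\|^2_\emp\lesssim\eps^2+\ld\big(h+(KQ)^{-1}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the controls and use the joint filtration of all trajectories. For one trajectory, let $\Gamma$ be its martingale part. Put $\bar\Gamma(t)=\Gamma(t)-\Gamma(\underline t)$ and $\Gamma^*_\ell=\sup_{[t_\ell,t_{\ell+1})}|\bar\Gamma|$. On $[t_\ell,t_{\ell+1})$ define
\[
\xi^b=\frac1h\int_{t_\ell}^{t_{\ell+1}}d\Gamma,\qquad\xi^a=\frac1h\int_{t_\ell}^{t_{\ell+1}}\big(\bar\Gamma\,d\Gamma^\top+d\Gamma\,\bar\Gamma^\top\big).
\]
The functions $b^\sharp,a^\sharp$ are bounded and Lipschitz. The SDE and It\^o's product rule therefore give $Y^b=b^\sharp+\eta^b+\xi^b$ and $Y^a=a^\sharp+\eta^a+\xi^a$, where
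\[
|\eta^b|+|\eta^a|\lesssim h+\Gamma_\ell^*+\operatorname{osc}_\ell(z)\quad\text{on }[t_\ell,t_{\ell+1}).
\]

Let $\bar g$ be the average of the process $\mathbf 1_Dg$ over the current grid interval. It is known at the left endpoint of that interval. Then $\langle\xi,g\rangle_\emp$ is the average over $(k,q)$ of the stochastic integrals of $\bar g$ against a coordinate of $\Gamma$. Jensen's inequality gives (a).

By Lemma~\ref{lem:mart}, $\E\exp(c(\Gamma_\ell^*)^2/h)\lesssim1$. By convexity, the average of $(\Gamma_\ell^*)^2/h$ over $(k,q,\ell)$ has the same exponential moment bound. It is thus at most $C\ld$ with probability at least $1-\delta$. On this event, Assumption~\ref{as:osc} gives $\|\eta^b\|^2_\emp+\|\eta^a\|^2_\emp\lesssim\ld h$.

For an entry $\xi'$ of $\xi^a$, consider the martingales with terminal values $\langle\xi',w_\iota^{-s}\Psi_\iota\rangle_\emp$. By \eqref{eq:spec}, on the same event the sum of their brackets is at most
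\[
\frac C{(KQ)^2}\sum_{k,q,\ell}h\,(\Gamma^*_{\ell})^2\lesssim\frac{\ld h}{KQ}.
\]
By Lemma~\ref{lem:mart}, outside a further event of probability $\delta$,
\[
\sup_{\|g\|_\Hh\le1}|\langle\xi',g\rangle_\emp|\lesssim\ld\big(h/(KQ)\big)^{1/2}\le\ld\big(h+(KQ)^{-1}\big).
\]
Finally, $g=(\hat a-a)^\sharp$ satisfies $\|g\|_\Hh\lesssim1$ and, by Step 1, $\|g\|_\emp^2\le2\langle\eta^a+\xi^a,g\rangle_\emp+\eps^2$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition \eqref{eq:eps} and definition \eqref{eq:gamma} imply
\begin{equation}\label{eq:cons}
\ld h\lesssim\eps^2,\qquad\frac{\ld}{KQ}\le\Big(\frac{\eps}{c_2}\Big)^{1/\gamma},\qquad\eps^{1/\gamma}\le A^{-(2s+1+n+r)}\le\eps^2 .
\end{equation}
Put $\pi_k(t,x)=p(u_k,\underline t,x)$ and
\[
\langle g,g'\rangle_K=\frac1K\sum_k\int_0^T\!\!\int_Dg_{u_k}g'_{u_k},\qquad
\langle g,g'\rangle_\pi=\frac1K\sum_k\int_0^T\!\!\int_D\pi_k\,g_{u_k}g'_{u_k}.
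\]
The second form is the expectation of $\langle g,g'\rangle_\emp$ given the controls. By Lemma~\ref{lem:dens}, $p_-\|g\|_K^2\le\|g\|_\pi^2\lesssim\|g\|_K^2$. Define also $\mathcal N(g)^2=\E_{u\sim\Pc}\|g_u\|_-^2$. Assumption~\ref{as:cov} gives
\begin{equation}\label{eq:N}
c_0\|g\|^2\le\E\|g\|_K^2\le c_0^{-1}\|g\|^2,\qquad\mathcal N(g)\lesssim\|\J g\|\le\|g\|.
\end{equation}

\begin{lemma}[Comparison of norms]\label{lem:norms}
If $c_2$ is large enough, then with probability at least $1-\delta$, for all $g,g'\in\Hh$,
\begin{align}
\big|\|g\|_K^2-\E\|g\|_K^2\big|&\le\frac{c_0}4\|g\|_\eps^2,\label{eq:E1}\\
|\langle g,g'\rangle_\emp-\langle g,g'\rangle_\pi|&\le\frac{c_0p_-}{8A}\|g\|_\eps\|g'\|_\eps.\label{eq:E2}
\end{align}
On this event, $\|\cdot\|_K$, $\|\cdot\|_\pi$, and $\|\cdot\|_\emp$ are at most $C\|\cdot\|_\eps$ on $\Hh$, and are equivalent to $\|\cdot\|$ on $S$. Moreover, $\|g\|^2\lesssim\|g\|_\emp^2+\eps^2\|g\|_\Hh^2$ on $\Hh$.
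\end{lemma}

\begin{proof}
Equip $\Hh$ with $\|\cdot\|_\eps$, and restrict first to functions that do not depend on $x$. Applying \eqref{eq:gn} in $z$ at each time shows that the forms $g\mapsto\|g_{u_k}\|^2$ have norm at most $C\eps^{-r/s}$. Their traces are at most $C\eps^{-2}$ by \eqref{eq:spec}, and their mean has norm at most $1/c_0$. Lemma~\ref{lem:bern} gives \eqref{eq:E1} for these functions provided that $K\ge C\eps^{-r/s}\log(C/(\eps\delta))$. This follows from \eqref{eq:eps} for large $c_2$. For general $g$, expand in the basis $(\varphi_j)$ and sum over $j$, using $w_{(i,0,l)}\le w_{(i,j,l)}$.

Now condition on controls for which \eqref{eq:E1} holds. The form $\|\cdot\|_\emp^2$ is an average of $KQ$ independent forms. By \eqref{eq:spec}, each has norm at most $C\eps^{-(1+n+r)/s}$ and trace at most $C\eps^{-2}$. Their mean $\|\cdot\|_\pi^2$ has norm at most $C$. Lemma~\ref{lem:bern} gives \eqref{eq:E2} provided that
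\[
KQ\ge CA^2\eps^{-(1+n+r)/s}\,\ld\log(e/\eps).
\]
This follows from \eqref{eq:cons} for large $c_2$, because $s\ge4$ and
\[
\frac{2s+1+n+r}{s+1}-\frac2{s+1}-\frac{1+n+r}s=\frac{2s-2-(1+n+r)/s}{s+1}\ge\frac{2s-4}{s+1}>0.
\]
The upper bounds on the three norms are immediate. The lower bounds follow because each of $\|g\|_K^2$, $\|g\|_\pi^2$, and $\|g\|_\emp^2$ is at least $c_0p_-(\|g\|^2-\frac38\|g\|_\eps^2)$.
\end{proof}

The next lemma controls the bias. It uses no regularity of the weights $\pi_k$ in time or in the control.

\begin{lemma}[Weighted projection]\label{lem:proj}
Assume \eqref{eq:E1}. Let $v\in\Hh$, and let $y$ be its projection onto $S$ for $\langle\cdot,\cdot\rangle_\pi$. Then $\|\J y\|_K\lesssim\|\J v\|_K$.
\end{lemma}

\begin{proof}
For functions $F=(F_k(t,x))_{k\le K}$, let $\|F\|_{K,1}^2=\|F\|_K^2+\|\nabla_xF\|_K^2$. Put $y'=\J^2y\in S$, so that $\|y'\|_{K,1}=\|\J y\|_K$. Let $g\in S$ solve the dual problem
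\[
\langle g,g'\rangle_\pi=\langle y',g'\rangle_K\quad\text{for all }g'\in S.
\]
Taking $g'=g$ gives $\|g\|_K\lesssim\|y'\|_K$. Next take $g'=-\Delta_xg$. Elements of $S$ have zero normal derivative on $\partial D$, so
\[
\langle\nabla(\pi g),\nabla g\rangle_K=\langle\nabla y',\nabla g\rangle_K .
\]
By Lemma~\ref{lem:dens}, this implies $p_-\|\nabla g\|_K\le\|\nabla y'\|_K+C\|g\|_K$. Hence $\|\pi g\|_{K,1}\lesssim\|\J y\|_K$. We conclude from
\[
\|\J y\|_K^2=\langle y',y\rangle_K=\langle g,y\rangle_\pi=\langle g,v\rangle_\pi=\langle\pi g,v\rangle_K\le\|\pi g\|_{K,1}\|\J v\|_K.\qedhere
\]
\end{proof}

\begin{lemma}[Trace bound]\label{lem:trace}
$\sum_{\iota\in\Lambda}\mathcal N(\Psi_\iota)^2\lesssim\eps^{2-1/\gamma}$.
\end{lemma}

\begin{proof}
Fix $l$ and $j$ with $\jb\le A$, and set
\[
\mu_\omega=\sum_{i:\,\alpha_i\le L_j}\E\Big(\int_0^Te_i(t)\,\psi_l(z(t))\,\mathsf c_\omega(t)\,dt\Big)^2 .
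\]
Assumption~\ref{as:cov} gives $\E\psi_l(z(t))^2\le1/c_0$. Bessel's inequality in $i$ then yields $\mu_\omega\lesssim1$, and Parseval's identity in $\omega$ yields $\sum_\omega\mu_\omega\lesssim L_j$. Use the first bound for $\omega\le L_j$ and the second for $\omega>L_j$. Since $L_j\ge1$,
\[
\sum_{i:\,\alpha_i\le L_j}\mathcal N(\Psi_{(i,j,l)})^2=\sum_\omega\frac{\mu_\omega}{\omega+\jb^2}\lesssim\log\Big(1+\frac{L_j}{\jb^2}\Big).
\]
There are at most $CL_j^r$ admissible values of $l$. Put $B=\eps^{-1/(2s+1)}$, so that $L_j=B^2(B/\jb)^{1/s}$. The sum in the lemma is at most a constant times
\[
B^{2r}\sum_{\jb\le B}\Big(\frac B\jb\Big)^{r/s}\Big(1+\log\frac B\jb\Big)+\sum_{B<\jb\le A}\frac{L_j^{1+r}}{\jb^2}.
\]
The first term is $O(B^{n+2r})$, since $r/s<n$. In the second, the summand is proportional to $\jb^{-2-(1+r)/s}$, and $2<2+(1+r)/s<3$. For $n\le2$, the shell $\jb\asymp B$ dominates and contributes $O(B^{n+2r})$. For $n\ge3$, the shell $\jb\asymp A$ dominates. There $L_j\asymp A$, so the contribution is $O(A^{n+r-1})$. By \eqref{eq:gamma}, $\max\{B^{n+2r},A^{n+r-1}\}=\eps^{2-1/\gamma}$.
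\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemmas~\ref{lem:reg} and~\ref{lem:norms}. With \eqref{eq:cons}, they give
\begin{equation}\label{eq:aerr}
\|(\hat a-a)^\sharp\|_\eps\lesssim\eps,\qquad\|\eta^b\|_\emp\lesssim\eps .
\end{equation}
Let $f,\tilde f,\eta,\xi$ be corresponding coordinates of $b^\sharp,\tilde b,\eta^b,\xi^b$. Let $\Pi$ be the $L^2(\Omega)$ projection onto $S$, and put $v=f-\Pi f$. Define $y_1,y_2\in S$ by
\[
\langle y_1,g\rangle_\pi=\langle v,g\rangle_\pi,\qquad\langle y_2,g\rangle_\pi=\langle\xi,g\rangle_\emp\qquad(g\in S),
\]
and define $y_3\in S$ by
\begin{equation}\label{eq:dec}
\tilde f-f=-v+y_1+y_2+y_3 .
\end{equation}

\smallskip\noindent\textbf{1. Bias.}
For $\iota\notin\Lambda$ we have $\jb^{-1}<\eps w_\iota^s$ and $w_\iota>A$. Since $\|f\|_\Hh\lesssim1$, it follows that
\begin{equation}\label{eq:v}
\|\J v\|_\eps\lesssim\eps,\qquad\|v\|_\eps\lesssim\eps A .
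\end{equation}
Lemmas~\ref{lem:norms} and~\ref{lem:proj} then give
\begin{equation}\label{eq:y1}
\|\J y_1\|\lesssim\|\J y_1\|_K\lesssim\|\J v\|_K\lesssim\eps,\qquad\|y_1\|\lesssim\|v\|_\pi\lesssim\eps A .
\end{equation}

\smallskip\noindent\textbf{2. Noise.}
Let $G$ represent $\langle\cdot,\cdot\rangle_\pi$ on $(S,\|\cdot\|)$. It depends only on the controls, and $\|G^{-1}\|\lesssim1$ under \eqref{eq:E1}. Let $\mathsf n(g)=\|H^{1/2}g\|$ be a deterministic seminorm on $S$, with $H\succeq0$. The coordinates of $H^{1/2}y_2$ are $\langle\xi,G^{-1}H^{1/2}\Psi_\iota\rangle_\emp$. By Lemma~\ref{lem:reg}(a), they are terminal values of martingales. On the event of Lemma~\ref{lem:norms}, their brackets are at most $C\mathsf n(\Psi_\iota)^2/(KQ)$. Lemma~\ref{lem:mart}, applied conditionally on the controls, shows that outside a further event of probability $\delta$,
\begin{equation}\label{eq:noise}
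\mathsf n(y_2)^2\lesssim\frac{\ld}{KQ}\sum_{\iota\in\Lambda}\mathsf n(\Psi_\iota)^2 .
\end{equation}
Apply this with $\mathsf n=\mathcal N$ and with $\mathsf n=\|\cdot\|$. By Lemma~\ref{lem:trace}, \eqref{eq:dim}, and \eqref{eq:cons},
\begin{equation}\label{eq:y2}
\mathcal N(y_2)\lesssim\eps,\qquad\|y_2\|\lesssim A^{-s}=\eps A .
\end{equation}

\smallskip\noindent\textbf{3. Remainder.}
The normal equations for $\tilde f$ read $\langle\tilde f-f,g\rangle_\emp=\langle\eta+\xi,g\rangle_\emp$ for $g\in S$. Put $v'=v-y_1-y_2$. Then $\langle v',g\rangle_\pi=-\langle\xi,g\rangle_\emp$, and hence
\[
\langle y_3,g\rangle_\emp=\langle\eta,g\rangle_\emp+\langle v',g\rangle_\emp-\langle v',g\rangle_\pi\qquad(g\in S).
\]
By \eqref{eq:v}, \eqref{eq:y1}, and \eqref{eq:y2}, $\|v'\|_\eps\lesssim\eps A$. Taking $g=y_3$ and using \eqref{eq:E2} and \eqref{eq:aerr}, we obtain
\begin{equation}\label{eq:y3}
\|y_3\|\lesssim\|\eta\|_\emp+A^{-1}\|v'\|_\eps\lesssim\eps .
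\end{equation}

\smallskip\noindent\textbf{Conclusion.}
Together with \eqref{eq:N} and \eqref{eq:dec}, these bounds give $\mathcal N(\tilde b-b^\sharp)\lesssim\eps$.

In case (N), \eqref{eq:spec} and \eqref{eq:dim} give
\[
\|\tilde f\|_\infty\le\|\Pi f\|_\infty+\|y_1+y_2+y_3\|_\infty\lesssim1+A^{(1+n+r)/2-s}\lesssim1 .
\]
So $\hat b$ is bounded by a constant and smooth in $x$, and $\hat b-b=\chi(\tilde b-b)$. Square \eqref{eq:stab2}, average over $u$, and use \eqref{eq:N} and \eqref{eq:aerr}. This proves the claim.

In case (P), the norm minimized in Step 3 is equivalent to $\mathcal N$ by Assumption~\ref{as:cov}. Since $b$ is feasible, the triangle inequality gives $\mathcal N((\hat b-b)^\sharp)\lesssim\eps$. As $\hat b-b=\chi(\hat b-b)$, we conclude by \eqref{eq:stab2} in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

Apply \eqref{eq:gn} in the variable $z$ at each time, with values in $L^2(D)$ and $\eta=\eps$. For every control $u$ and every $g\in\Hh$, this gives
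\begin{equation}\label{eq:supu}
\|g_u\|\lesssim\eps^{-r/(2s)}\|g\|_\eps,\qquad\|g_u\|_-\le\|(\J g)_u\|\lesssim\eps^{-r/(2s)}\|\J g\|_\eps .
\end{equation}
By \eqref{eq:aerr}, the diffusion term in \eqref{eq:stab2} is thus $O(\eps^{1-r/(2s)})$, uniformly in $u$. It remains to bound the drift term.

In case (P), view $\theta\mapsto(\hat b-b)^\sharp(\cdot,\cdot,\theta)$ as a function with values in the Hilbert space normed by $\|\cdot\|_-$. Its $L^2(\Theta)$ norm is $O(\eps)$, and its $H^s(\Theta)$ norm is $O(1)$. Inequality \eqref{eq:gn} with $\eta=\eps$ gives the required bound.

In case (N), the shell summation in the proof of Lemma~\ref{lem:trace} gives
\[
\sum_{\iota\in\Lambda}\|\J\Psi_\iota\|^2\lesssim\sum_{\jb\le A}\frac{L_j^{1+r}}{\jb^2}\lesssim
\begin{cases}\eps^{-(1+r)/s},&n\le2,\\ A^{n+r-1},&n\ge3.\end{cases}
\]
Under the stated conditions on $\eps$, \eqref{eq:noise} therefore yields $\|\J y_2\|\lesssim\eps$. With \eqref{eq:v}, \eqref{eq:y1}, and \eqref{eq:y3}, we get $\|\J(\tilde f-f)\|_\eps\lesssim\eps$. Now apply \eqref{eq:supu}. \qed

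\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction.}
Fix three closed cubes, contained in $(0,T)$, in the interior of $D_0$, and in $\Theta$. Let $F(t,x,\theta)=F_1(t,x)F_2(\theta)$ be a nonzero smooth function supported in the interior of their product. Take positive integers $L,L_t,L_x$ with $L_x\le L$ and $L_t\le\min\{L,L_x^2\}$. Divide the three cubes into $L_t$, $L_x^n$, and $L^r$ congruent cubes. This gives $P=L_tL_x^nL^r$ product cells. Let $F^{(i)}$ be the rescaled copy of $F$ in cell $i$. For $\tau\in\{0,1\}^P$ and $\varrho>0$, set
\[
f_\tau=\frac\varrho{L_x}\sum_i\tau_iF^{(i)},\qquad b_\tau=\nabla_xf_\tau,\qquad a=\kappa I_n .
\]
Write $|\cdot|$ for the number of nonzero entries. Since the supports are disjoint,
\begin{equation}\label{eq:bump}
\|b_\tau\|^2_{H^s}\lesssim\varrho^2L^{2s}\frac{|\tau|}P,\qquad\|b_\tau-b_{\tau'}\|^2\asymp\varrho^2\frac{|\tau-\tau'|}P .
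\end{equation}

\paragraph{Separation.}
Suppose that $b_\tau,b_{\tau'}\in\F_b$, and let $p_\tau,p_{\tau'}$ be their flows. Fix $\theta$, and put $f=(f_\tau-f_{\tau'})(\cdot,\cdot,\theta)$. Test both Fokker--Planck equations against $f$ and subtract. Because $b_\tau-b_{\tau'}=\nabla f$, we obtain
\[
\iint p_\tau|\nabla f|^2=-\iint(p_\tau-p_{\tau'})\big(\partial_tf+\tfrac\kappa2\Delta f+b_{\tau'}\cdot\nabla f\big).
\]
The left side is at least $p_-\|\nabla f\|^2$. By scaling and $L_t\le L_x^2$, the last factor on the right has norm at most $CL_x\|\nabla f\|$. Hence, for every $\theta$,
\begin{equation}\label{eq:sep}
\|p_\tau(\theta)-p_{\tau'}(\theta)\|\gtrsim L_x^{-1}\|(b_\tau-b_{\tau'})(\cdot,\cdot,\theta)\| .
\end{equation}

\paragraph{The term in $KQ$.}
Take $\varrho=c'L^{-s}$ with $c'$ small, so that every $b_\tau$ lies in $\F_b$. Suppose that $P\ge8$ and $KQ\le PL^{2s}$. By Girsanov's theorem, Lemma~\ref{lem:dens}, and Assumption~\ref{as:cov}, the Kullback--Leibler divergence between any two laws of the continuously observed data is at most $CKQ\varrho^2\le Cc'^2P$.

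The Varshamov--Gilbert lemma gives more than $2^{P/8}$ words at mutual distance at least $P/8$. By \eqref{eq:bump} and \eqref{eq:sep}, their flows are $c\varrho/L_x$ apart in $L^2(\Pc)L^2$. For small $c'$, Fano's method \citep[Theorem~2.5 and Lemma~2.9]{Tsy} shows that, under one of these words, the error is at least $cL^{-s}/L_x$ with probability at least $c$. The two choices
\[
L_x=8\big\lceil(KQ)^{\frac1{4s+2+n+2r}}\big\rceil,\quad L=L_t=L_x^2,\qquad\text{and}\qquad L=L_t=L_x=8\big\lceil(KQ)^{\frac1{2s+1+n+r}}\big\rceil
\]
satisfy all the constraints. They give the two exponents in \eqref{eq:gamma}.

\paragraph{The term in $K$.}
Take $L_t=L_x=1$ and $L=\lceil(CK)^{1/r}\rceil$. Choose $C$ so that $P\ge2K$ and each $\theta$-cell has $\Pc$-mass at most $1/(2K)$. Keep $\varrho=c'L^{-s}$, and draw $\tau$ uniformly. At least $P/2$ cells contain no sampled parameter. Given the data, their bits are independent and uniform.

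On cell $i$, the flow depends only on $\tau_i$. By \eqref{eq:sep}, its two possible values are at squared distance at least $c\varrho^2/P$. Thus, for at least one value of $\tau_i$, the squared error of $\hat p$ on that cell is at least $c\varrho^2/(4P)$. Fix one such value for each cell, as a function of the data. With conditional probability at least $1/2$, at least half of the unvisited cells take this value. The total error is then at least $c\varrho\asymp K^{-s/r}$. Taking the larger of the lower bounds proves \eqref{eq:low1}.

For \eqref{eq:low2}, keep these cells and compare $\tau=0$ with a word that has a single nonzero entry. By \eqref{eq:bump}, we may take $\varrho=c'L^{-s}P^{1/2}\asymp K^{-s/r+1/2}$. By \eqref{eq:sep}, the two flows are $c\varrho$ apart in $L^\infty(\Pc)L^2$. The perturbed cell is unvisited with probability at least $1/2$, and on that event the two data laws agree. So one of the two hypotheses has error at least $c\varrho/2$ with probability at least $1/4$. \qed

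\subsection{Proof of Proposition~\ref{prop:free}}

The uniform-norm metric entropy of a ball of $H^s(\Omega)$ at scale $\eps$ is $O(\eps^{-(1+n+r)/s})$ \citep{BS}. The logarithm of the size of the net is therefore $O(KQ\eps^2)$. Also $\ld\le KQ\eps^2$.

Let $b_0$ be a point of the net within $\eps$ of $b$. Apply the exponential supermartingale inequality, with parameter $cKQ$, to the martingales of Lemma~\ref{lem:reg}(a), and take a union bound over the net. With probability at least $1-\delta$,
\[
\langle\xi^b,g\rangle_\emp\le\tfrac14\|g\|_\emp^2+C\eps^2\quad\text{for all }g=(b'-b_0)^\sharp\text{ with }b'\text{ in the net}.
\]
For $b'=\hat b$, minimality gives $\|g\|^2_\emp\le2\langle(b-b_0)^\sharp+\eta^b+\xi^b,g\rangle_\emp$. Combining this with Lemma~\ref{lem:reg}(b), we find that every entry $g$ of $(\hat b-b)^\sharp$ or $(\hat a-a)^\sharp$ satisfies $\|g\|_\emp\lesssim\eps$ and $\|g\|_\Hh\lesssim1$.

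For deterministic $g$, let $\|g\|_{\rm pop}^2=\E\|g\|^2_\emp$. Give $\Hh$ the squared norm $\|g\|^2_{\rm pop}+\lambda\|g\|_\Hh^2$, with $\lambda=C'\log(2K/\delta)/K$. Grouping the trajectories by control writes $\|\cdot\|^2_\emp$ as an average of $K$ independent forms. By \eqref{eq:spec}, their norms and traces are at most $C/\lambda$. Their mean has norm at most $1$. For $C'$ large, Lemma~\ref{lem:bern} with $\eta=1/2$ gives
\[
\|g\|^2_{\rm pop}\le2\|g\|^2_\emp+\lambda\|g\|^2_\Hh\quad\text{for all }g\in\Hh .
\]
The entries $g$ above are uniformly Lipschitz and vanish for $x\notin D$, and $\E|X(t)-X(\underline t)|^2\lesssim h$. Hence
\[
\E_u\iint g_u^2\,p(u)\le2\|g\|^2_{\rm pop}+Ch\lesssim\eps^2 .
\]
The right side of \eqref{eq:stab1} is at most a constant times the sum of $\|g_u\,p(u)\|$ over these entries. Since $p$ is bounded, the upper bound follows.

For the last claim, use Section~\ref{app:lower} with $L=L_t=L_x=1$ and a small constant $\varrho$. Let $\Pc$ put mass $1/(2K)$ at a point where $F_2\ne0$, and the remaining mass at a point where $F_2=0$. By \eqref{eq:sep}, the two flows are $cK^{-1/2}$ apart. With probability at least $1/2$ the first point is not sampled, and on that event the two data laws agree. \qed

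\subsection{Proof of Theorem~\ref{thm:fp}}

Since $\partial_tp_k=\Lc^{b,a,u_k}p_k$, the objective in \eqref{eq:fpest} at $(b,a)$ is at most $C\eps_1^2+C\lambda\lesssim\lambda$. Therefore $\|(\hat b,\hat a)\|_{\mathcal G}\lesssim1$, and the empirical term at $(\hat b,\hat a)$ is $O(\lambda)$. In particular, $(\hat b,\hat a)$ belongs to a class $\F$ of constant radius. Define
\[
\rho(\theta)=\partial_tp(u_\theta)-\Lc^{\hat b,\hat a,u_\theta}p(u_\theta)=\big(\Lc^{b,a,u_\theta}-\Lc^{\hat b,\hat a,u_\theta}\big)p(u_\theta).
\]
The estimated coefficients are bounded in $C^2$. Replacing $\hat p_k$ by $p_k$ in the empirical term thus gives
\begin{equation}\label{eq:res}
\frac1{KN}\sum_{k,i}\rho(\theta_k)(y_i)^2\lesssim\lambda+\eps_1^2\lesssim\lambda .
\end{equation}

Because $H^s$ is an algebra, the products $(b-\hat b)^\sharp p$ and $(a-\hat a)^\sharp p$ are bounded in $H^s$. They vanish for $x\notin D_0$, and $\rho$ is obtained from them by taking at most two derivatives in $x$. With $\mathcal X=L^2(0,T;H^{-2}(\R^n))$, it follows that
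\[
\|\rho\|_{H^s(\Theta;\mathcal X)}\lesssim1,\qquad\|\rho\|_{H^{2\nu}((0,T)\times D'\times\Theta)}\lesssim1 .
\]
The second bound controls $\rho$ in $H^\nu(\Theta;H^\nu((0,T)\times D'))$. Since $\nu>m/2$, \eqref{eq:gn} gives $\sup_\theta\|\rho(\theta)\|_{H^\nu}\lesssim1$.

Apply Lemma~\ref{lem:samp} to the points $y_i$, with $s'=\nu$. By \eqref{eq:res},
\[
\frac1K\sum_k\|\rho(\theta_k)\|^2_{\mathcal X}\le\frac1K\sum_k\|\rho(\theta_k)\|^2\lesssim\lambda+\Big(\frac{\log(2N/\delta)}N\Big)^{2\nu/(n+1)}.
\]
Apply it again to the points $\theta_k$, with $s'=s$ and values in $\mathcal X$. This gives $\|\rho\|_{L^2(\Theta;\mathcal X)}\lesssim\eta$. Both sampling inequalities hold for all functions simultaneously, so they apply to the random $\rho$ and for all $\lambda$. Finally, \eqref{eq:gn} gives $\sup_\theta\|\rho(\theta)\|_{\mathcal X}\lesssim\eta^{1-m/(2s)}$. Both claims now follow from \eqref{eq:stab1}. \qed

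\end{document}
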